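# Sharp scaling thresholds for temporal-difference learning in the lazy training regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study policy evaluation by TD(λ) with a smooth nonlinear approximator whose output is multiplied by a factor α. Agazzi and Lu proved that the averaged dynamics converges when α is large enough. We determine how large α must be. In the over-parametrized regime, the sufficient scale for TD(0) drops from order $(1-\gamma)^{-2}$ to order $(1-\gamma)^{-1/2}$ and no longer involves the condition number of the Jacobian. In the under-parametrized regime, where no explicit scale was available, we find one of order $(1-\gamma)^{-1}$. Both thresholds are optimal up to universal factors for all γ and λ, and their leading constants are exact as $\gamma\to1$. Without the constant rank hypothesis of the under-parametrized theorem, the lazy approximation lasts for a time of order $\alpha\log\alpha$, again with an exact worst-case constant. After that time TD may fail to converge however large α is.

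## 1 Introduction

Most value-based reinforcement learning methods fit a nonlinear model with temporal-difference (TD) updates (Sutton, 1988). Unless the Markov chain is reversible, these updates do not in general follow a gradient (Ollivier, 2018). They converge for linear models but can diverge for nonlinear ones (Tsitsiklis and Van Roy, 1997). One would therefore like to know how much nonlinearity TD tolerates.

Lazy training (Chizat et al., 2019) makes this question quantitative, because multiplying the output of a model by α divides its effective curvature by α. Agazzi and Lu (2021), cited below as [AL], proved exponential convergence of TD(λ) for large α, for both over- and under-parametrized models. They listed refined, nonasymptotic versions of their theorems as future work. We give such versions, together with matching lower bounds.

Consider TD(0) with discount γ and a model that vanishes at initialization. Let $L$ be the Lipschitz constant of its Jacobian, and σ the smallest nonzero singular value of the initial Jacobian. Let ε be the distance from the value function to the initial tangent space, and Δ the kernel norm of its projection on that space. We show that, as $\gamma\to1$, the worst-case critical scales in the two regimes are

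$$
\alpha_{\rm over}\sim\frac{L\Delta}{2\sigma\sqrt{1-\gamma^2}},\qquad
\alpha_{\rm under}\sim\frac{L\left(\varepsilon+\sqrt{\varepsilon^2+(1-\gamma)\sigma^2\Delta^2}\right)}{\sigma^2(1-\gamma)} .\tag{1}
$$

**Related Works.** The closest work is [AL], which carries the gradient flow theorems of Chizat et al. (2019) over to TD. To our knowledge, its Theorems 1 and 2 are still the best results on exact convergence of unmodified TD(λ) for general smooth models on arbitrary chains. Brandfonbrener and Bruna (2020) prove convergence when the chain is reversible enough relative to the condition number of the tangent kernel.

Finite-time analyses of neural TD (Cai et al., 2019; Cayci et al., 2021; Tian et al., 2023) treat sampling noise, which we do not. Their bounds retain an error depending on the width, or require a width growing with the target accuracy. In the mean-field setting, Zhang et al. (2020) bound the squared error of the best iterate up to a term $O(\alpha^{-1})$. Settai et al. (2026) obtain convergence after adding noise and regularization. For gradient flow on the square loss, Boix-Adserà and Littwin (2023) show that the lazy approximation holds up to times of order α, uniformly over models.

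Several of our tools have precedents. Our two dimensionless parameters are those of the Kantorovich and small-residual conditions for Newton and Gauss–Newton methods (Dennis and Schnabel, 1983). For gradient flows, local criteria that avoid the largest singular value are known (Chatterjee, 2022), and Liu et al. (2023) use the distance to the solution set as a Lyapunov function. We also use Federer's (1959) argument for the regularity of nearest points, and the decay of velocities in contracting systems (Lohmiller and Slotine, 1998). Our counterexamples exploit a non-real eigenvalue, as do the spirals of Tsitsiklis and Van Roy (1997) and Brandfonbrener and Bruna (2020).

**Contributions.**

1. In the over-parametrized regime we prove exponential convergence under a weaker hypothesis than that of [AL], with the optimal dependence on the horizon (Theorem 1).
2. In the under-parametrized regime we give an explicit convergence criterion (Theorem 2). For TD(0), the approximation factor of the limit improves from $(1-\gamma)^{-1}$ to $(1-\gamma^2)^{-1/2}$, the value known for linear models (see Yu and Bertsekas, 2010).
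3. Without any rank hypothesis, we prove that the lazy approximation holds up to time of order $\alpha\log\alpha$ (Theorem 3).
4. We show that all three results are sharp (Theorem 4).

**Organization of the paper.** Section 2 fixes the setting. Sections 3 and 4 treat the two regimes. Section 5 gives the lower bounds and an application to networks, and Section 6 concludes. The remaining proofs are in the appendix.

## 2 Markov reward processes, TD learning and the lazy scaling

Let $(\mathcal S,P,r,\gamma)$ be a Markov reward process (MRP) with bounded reward, discount $\gamma\in(0,1)$ and value function $V^*$.

**Assumption 1.** The kernel $P$ has a stationary probability measure μ.

We work in $\mathcal F=L^2(\mathcal S,\mu)$, with norm $\|\cdot\|$. Adjoints, pseudoinverses and singular values refer to this norm and to the Euclidean norm $|\cdot|$ on parameters.

**Assumption 2.** The model $w\mapsto V_w$ from $\mathbb R^p$ to $\mathcal F$ is differentiable, and $w\mapsto DV_w$ is $L$-Lipschitz in operator norm, with $L>0$.

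For $\lambda\in[0,1)$, the TD(λ) operator $T^\lambda$ satisfies

$$
T^\lambda V-V=-\mathcal A(V-V^*),\qquad \mathcal A=(I-\gamma P)(I-\gamma\lambda P)^{-1}.
$$

Its usual contraction modulus is $\gamma_\lambda=\gamma(1-\lambda)/(1-\gamma\lambda)$. As in [AL], we study the averaged and rescaled dynamics

$$
\dot w=\alpha^{-1}DV_w^*\big(T^\lambda(\alpha V_w)-\alpha V_w\big).\tag{2}
$$

The horizon enters our results through

$$
q=\frac{\gamma(1-\lambda)}{1-\gamma^2\lambda}\le\gamma_\lambda,\qquad k=\sqrt{1-q^2}.
$$

For TD(0) we have $q=\gamma$. For any fixed λ, $q\to1$ as $\gamma\to1$.

**Lemma 1.** *Let $c=(1-\gamma^2\lambda)/(1-\gamma^2\lambda^2)$ and $A=\mathcal A/c$. Then $c(1-q)=1-\gamma_\lambda$, and $A=I-qB$, where $B=(P-\gamma\lambda I)(I-\gamma\lambda P)^{-1}$ has norm at most one. Consequently, for all $f\in\mathcal F$,*

$$
\langle f,Af\rangle\ge(1-q)\|f\|^2,\qquad
2\langle f,Af\rangle\ge\|Af\|^2+k^2\|f\|^2\ge2k\|f\|\,\|Af\|.\tag{3}
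$$

### 2.1 Dimensionless form of the dynamics

Assume $DV_{w(0)}\ne0$. Let σ be its smallest nonzero singular value and Π the orthogonal projection on its range. Put $\|f\|_0=|DV_{w(0)}^\dagger f|$. For a surjective Jacobian this is the norm $\|\cdot\|_0$ of [AL]. Define

$$
\Delta=\|\alpha V_{w(0)}-V^*\|_0,\qquad \varepsilon=\|(I-\Pi)(\alpha V_{w(0)}-V^*)\|,
$$

$$
h_1=\frac{L\Delta}{\alpha\sigma},\qquad h_2=\frac{L\varepsilon}{\alpha\sigma^2}.
$$

When $V_{w(0)}=0$, neither Δ nor ε depends on α.

For the proofs of Theorems 1 and 2 we set

$$
x=\frac L\sigma\,(w-w(0)),\qquad f(x)=\frac L{\sigma^2}\Big(V_w-\frac{V^*}\alpha\Big),\qquad J_x=Df(x),
$$

and measure time in units of $1/(c\sigma^2)$. Then (2) becomes

$$
\dot x=-J_x^*Af(x),\qquad x(0)=0.\tag{4}
$$

The map $x\mapsto J_x$ is 1-Lipschitz, and the smallest nonzero singular value of $J_0$ is 1. Moreover $|J_0^\dagger f(0)|=h_1$ and $\|(I-\Pi)f(0)\|=h_2$.

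## 3 Over-parametrized regime

**Theorem 1 (Over-parametrized case).** *Suppose that $DV_{w(0)}$ is surjective and that, for some $\eta\in(0,1)$,*

$$
h_1\le\min\{2(1-\eta)k,\ \eta^2/30\}.
$$

*Then the solution of (2) converges, and for all $t\ge0$,*

$$
\|\alpha V_{w(t)}-V^*\|_0\le\tfrac54\,\Delta\,e^{-0.3\,\eta(1-\gamma_\lambda)\sigma^2t},\qquad
|w(t)-w(0)|\le\frac{6\Delta}{\eta\alpha}.
$$

**Remark 1.** Taking $\eta=0.9$ shows that $h_1\le k/40$ always suffices. The hypotheses of [AL, Theorem 1] force

$$
h_1\le\frac{(1-\gamma)^2}{96\,\kappa_0^2}\cdot\frac{\sigma}{\|DV_{w(0)}\|}\le\frac k{96},
$$

where $\kappa_0\ge\max\{1,1/\sigma\}$ is the equivalence constant between $\|\cdot\|_0$ and $\|\cdot\|$. Their decay rate for the norm, $(1-\gamma)/(4\kappa_0^2)$, is also smaller than ours. So Theorem 1 contains that result, up to the prefactor $5/4$.

The argument of [AL] freezes a metric on predictors at initialization. We instead follow the Euclidean distance from the parameter to a level set of the model. The next two lemmas serve both regimes, so we state them under the condition

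$$
\operatorname{rank}DV_w\le\operatorname{rank}DV_{w(0)}\quad\text{whenever }|w-w(0)|\le\sigma/(2L).\tag{R}
$$

This is automatic if $DV_{w(0)}$ is surjective or injective. By Weyl's inequality, (R) implies the following for $|x|\le1/2$. The operators $J_x$ and $\Pi J_x$ have the same rank as $J_0$ and a common kernel, and their nonzero singular values are at least $1-|x|$.

**Lemma 2 (Level sets).** *Assume (R) and $h_1\le1/30$.*

*(i) If $|z|,|z'|\le1/4$ and $\Pi f(z)=\Pi f(z')$, then $f(z)=f(z')$, and $J_z$ and $J_{z'}$ have the same range.*

*(ii) The set $Z=\{z:|z|\le1/4,\ \Pi f(z)=0\}$ is nonempty. With $D=\operatorname{dist}(0,Z)$, we have $D\le h_1/(1-h_1)$, and $2\|f\|\le2h_2+D^2$ on $Z$.*

Along a solution of the differential equation in (4), write $f=f(x(t))$ and

$$
d=\operatorname{dist}(x,Z),\qquad m=\|Af\|,\qquad \pi=\|\Pi_xAf\|\le m,
$$

where $\Pi_x$ projects on the range of $J_x$. Thus $m$ is the size of the TD error and π the size of its projection.

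**Lemma 3 (Motion relative to $Z$).** *In the setting of Lemma 2, let $\rho\le1/5$ and let $b$ satisfy $2\|f\|\le b$ on $Z$. On any time interval where $|x|+2d\le\rho$, the point $z(t)\in Z$ nearest to $x(t)$ is unique and locally Lipschitz. On that interval $\|f\|\ge(1-\rho)d$, and almost everywhere*

$$
(d^2)'\le-2\langle f,Af\rangle+(b+d^2)\,m,\qquad |\dot z|\le\tfrac87\,d\,\pi.\tag{5}
$$

In the proofs of both theorems we use the notation

$$
\rho=\eta/5,\qquad a=1-q,\qquad k_\rho=(1-\rho)k,
$$

and let τ be the first time at which $|x|+2d=\rho$. Initially $|x|+2d=2D<\rho$. Since $|z(0)|=D$, Lemma 3 gives

$$
|x(t)|+2d(t)\le D+3d(t)+\tfrac87\int_0^t d\,\pi\qquad(t<\tau).\tag{6}
$$

**Proof of Theorem 1.** Here $f=0$ on $Z$, so we take $b=0$. For $t<\tau$, (3) gives $\langle f,Af\rangle\ge k_\rho\,d\,m$. Hence (5) yields

$$
(d^2)'\le-2\Big(1-\frac d{2k_\rho}\Big)\langle f,Af\rangle .
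$$

By Lemma 2,

$$
\frac D{2k_\rho}\le\frac{1-\eta}{(1-\eta/30)(1-\eta/5)}\le1-\frac\eta2 .
$$

It follows that $d$ is nonincreasing and $(d^2)'\le-\eta\langle f,Af\rangle$. Using in turn $\langle f,Af\rangle\ge a(1-\rho)^2d^2$ and $\langle f,Af\rangle\ge k_\rho d\,m$, we obtain

$$
d(t)\le De^{-0.3\,\eta at},\qquad \int_0^t d\,m\le\frac{D^2}{\eta k_\rho}\le D\,\frac{2-\eta}\eta .
$$

Since $D\le\eta^2/29$, (6) now gives $|x|+2d\le36D/(7\eta)<\rho$. Therefore $\tau=\infty$.

Integrating $Df$ along the segment from $z$ to $x$ gives $\|f-J_0(x-z)\|\le\rho d$. Hence $|J_0^\dagger f|\le\frac65d$. Also $|\dot x|=O(d)$ is integrable, so $x(t)$ converges. The stated bounds follow from $D\le\frac{30}{29}h_1$ on returning to the original variables. ∎

## 4 Under-parametrized regime

### 4.1 Models of constant rank

The TD error now need not vanish at a fixed point. Combined with the curvature of the model, it can make that point unstable. This produces a different threshold.

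**Theorem 2 (Under-parametrized case).** *Suppose that (R) holds and that, for some $\eta\in(0,1)$,*

$$
h:=h_1^2+2h_2\le\min\{(1-\eta)(1-q),\ 10^{-6}\eta^4\}.
$$

*Then the solution of (2) converges to a fixed point $w_\infty$, exponentially at rate at least $\eta(1-\gamma_\lambda)\sigma^2/2$. The predictors of all solutions started near $w_\infty$ also converge to $\tilde V=\alpha V_{w_\infty}$, and*

$$
\|\tilde V-V^*\|\le\frac\varepsilon k+\frac{\alpha\sigma^2}{Lk}\Big(h_1^2+\frac{h^2}{k^2}\Big).\tag{7}
$$

*If $V_{w(0)}=0$, then both the last term of (7) and $\sup_t|w(t)-w(0)|$ are $O(\alpha^{-1})$.*

**Remark 2.** If the rank is only known to be constant on some neighborhood of $w(0)$, then (R) holds after enlarging $L$. Also $1/k\le1/(1-\gamma_\lambda)=(1-\gamma\lambda)/(1-\gamma)$. Hence Theorem 2 contains [AL, Theorem 2]. We have not tried to optimize the factor $10^{-6}$.

The proof does not locate the fixed point in advance. It bounds the time average of the TD error, and then shows that this bound forces the velocity to decay.

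**Proof of Theorem 2.** Let $b=2h_2+D^2$ and $a_\rho=(1-\rho)^2a$. Since $h_1\le10^{-3}\eta^2$, Lemma 2 gives $b\le(1+0.003\eta)h$. It follows that

$$
a_\rho-b\ge\eta a/2,\qquad k_\rho^2\ge5b/4.\tag{8}
$$

For the second inequality, use $k_\rho^2=(1+q)a_\rho$ if $q\ge1/4$, and $k_\rho^2\ge0.6$ otherwise. If $b=0$, then $f(0)=0$ and only Step 5 is needed, so assume $b>0$. In Steps 1–3 we work on $[0,\tau)$.

*Step 1: the distance to $Z$.* By (3) and Lemma 3,

$$
(d^2)'\le-m^2-k_\rho^2d^2+(b+d^2)m\le\tfrac14(b+d^2)^2-k_\rho^2d^2.\tag{9}
$$

Put $d_*=\max\{D,b/k_\rho\}\le\sqrt b$. Then $(b+d_*^2)/2\le b\le k_\rho d_*$, and these are not both equalities because $b<k_\rho^2$. So the right side of (9) is negative near $d=d_*$. We conclude that $d\le d_*$.

*Step 2: the average TD error.* The first inequality in (9) can be rewritten as

$$
(d^2)'+b(m-b)\le-(m-b)^2+(m-k_\rho^2)d^2 .
$$

The right side is nonpositive if $m\le k_\rho^2$. Otherwise, by (8) and $d^2\le b$, it is at most

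$$
-(m-b)^2+(m-5b/4)b=-(m-3b/2)^2\le0.
$$

Integrating and using $d^2\le b$ again, we get

$$
\int_{t_0}^{t_1}m\le b\,(t_1-t_0)+1\qquad(t_0\le t_1).\tag{10}
$$

*Step 3: the velocity.* Let $v=|\dot x|$. If $v$ ever vanishes, the solution is constant and the bound (12) below is trivial. Otherwise $v>0$ and $m>0$ throughout.

The curve $t\mapsto J_{x(t)}$ is locally Lipschitz in the Hilbert space $\mathcal F^p$. It is therefore differentiable almost everywhere, and its derivative has operator norm at most $v$. Differentiating (4) and applying (3),

$$
vv'\le-a\|J_x\dot x\|^2+mv^2.\tag{11}
$$

We bound $\|J_x\dot x\|$ from below in two ways. First, $v^2=-\langle J_x\dot x,Af\rangle\le m\|J_x\dot x\|$, so that

$$
(v^{-2})'\ge2a\,m^{-2}-2m\,v^{-2}.
$$

Put $T=1/a$ and suppose $T<\tau$. By (10), $\int_0^Tm\le2$. Jensen's inequality then gives

$$
v(T)^{-2}\ge2ae^{-4}\int_0^Tm^{-2}\ge2ae^{-4}\,\frac{T^3}4 .
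$$

Thus $v(T)\le\sqrt2\,e^2a$, whatever the size of $\|J_0\|$.

Second, $\dot x\perp\ker J_x$, so $\|J_x\dot x\|\ge(1-\rho)v$. Then (11) gives $v'\le(m-a_\rho)v$. Together with (8) and (10), this yields

$$
v(t)\le\sqrt2\,e^3a\,e^{-\eta a(t-T)/2}\qquad(T\le t<\tau).\tag{12}
$$

*Step 4: convergence.* We have $\pi\le m$, and also $v=|J_x^*\Pi_xAf|\ge\frac45\pi$. Use the first bound before time $T$ and the second afterwards. This gives

$$
\int_0^\tau\pi\le2+\frac54\cdot\frac{2\sqrt2\,e^3}\eta\le\frac{74}\eta .
$$

By (6), $|x|+2d\le89d_*/\eta\le89\sqrt b/\eta<\rho/2$. Hence $\tau=\infty$, and by (12) the solution converges at the stated rate to a fixed point $x_\infty$. When $V_{w(0)}=0$ we have $d_*=O(\alpha^{-1})$, which bounds the displacement.

*Step 5: the limit.* Write $f_\infty=f(x_\infty)$, and let $d$ and $m$ denote their values at $x_\infty$. Applying (3) and (5) to the constant solution $x_\infty$ gives

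$$
k^2\|f_\infty\|^2\le(b+d^2)m-m^2,\qquad\text{so}\qquad k\|f_\infty\|\le\tfrac12(b+d^2)\le b .
$$

Therefore $d\le b/k_\rho$. Substituting this back gives $k\|f_\infty\|\le h_2+h_1^2+h^2/k^2$, which is (7).

It remains to prove local attraction. By Lemma 2(i), the set

$$
Z_\infty=\{z:|z|\le1/4,\ \Pi f(z)=\Pi f_\infty\}
$$

consists of fixed points, all with $f=f_\infty$. By (10), $\|Af_\infty\|\le b$. For $x$ near $x_\infty$, let $z$ be a nearest point of $Z_\infty$ and put $u=x-z$. Then $u\perp\ker J_z$, and

$$
\langle u,\dot x\rangle=-\langle J_xu,A(f(x)-f_\infty)\rangle-\langle(J_x-J_z)u,Af_\infty\rangle
\le-\big(a_\rho-b-O(|u|)\big)|u|^2 .
$$

By (8), the distance to $Z_\infty$ decays exponentially near $x_\infty$. Since $|\dot x|=O(|u|)$, a solution started close enough to $x_\infty$ stays close and converges to a point of $Z_\infty$. ∎

### 4.2 Models without constant rank

Condition (R) can fail at structured initializations. The doubling trick, which gives a network zero initial output, makes the columns of $DV_{w(0)}$ equal in pairs up to sign. Nearby parameters need not share this degeneracy. We now describe what survives in such cases.

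Assume $V_{w(0)}=0$. Let $\bar V_t$ be the predictor produced by (2) for the linearized model $DV_{w(0)}(w-w(0))$. It does not depend on α, and by (3) it converges exponentially to the linear TD solution $\bar V$. Let

$$
\beta=\|T^\lambda\bar V-\bar V\|.
$$

**Theorem 3 (Duration of the lazy regime).** *Fix an MRP and a model with $V_{w(0)}=0$ and $\beta>0$. For every $\theta\in(0,1/2)$, as $\alpha\to\infty$,*

$$
\sup\Big\{\|\alpha V_{w(t)}-\bar V_t\|:\ 0\le t\le\frac{\theta\,\alpha\log\alpha}{L\beta}\Big\}=O(\alpha^{2\theta-1}).
$$

*If $\beta=0$, the same holds with any positive number in place of β.*

The proof is in Appendix A.2.

## 5 Examples

### 5.1 Non-convergent approximators

An *instance* consists of an MRP, a model, an initial parameter and a scale α. All instances below have $V_{w(0)}=0$ and a finite state space with a strictly positive transition matrix.

**Theorem 4 (Sharpness).** *Fix $\gamma\in(0,1)$ and $\lambda\in[0,1)$.*

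*(a) If $k\le1/10$, there is an instance with $DV_{w(0)}$ invertible and $h_1\le2k(1+2k)$ whose predictor is periodic and nonconstant. For any $k$, there is one with $DV_{w(0)}$ invertible and $h_1=1$ whose predictor does not tend to $V^*$.*

*(b) Let $H_1,H_2>0$ satisfy*

$$
H_1^2+2H_2>\Big(\frac2{1+q}\Big)^3(1-q).
$$

*There is an instance with $h_1\le H_1$ and $h_2\le H_2$ whose predictor has no limit. The model is quadratic, with three parameters and an everywhere injective Jacobian.*

*(c) For every $\theta>1/2$ there are a quadratic model, a four-state MRP with $\beta>0$, and a constant $c_0>0$ with the following property. For all large α, the predictor has no limit, and*

$$
\|\alpha V_{w(t)}-\bar V_t\|\ge c_0\qquad\text{for all }t\ge\frac{\theta\,\alpha\log\alpha}{L\beta}.
$$

The constructions are in Appendix B. Parts (a) and (b) show that the hypotheses of Theorems 1 and 2 are optimal up to universal factors, for all γ and λ.

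For $q$ close to 1, choose $\eta=\sqrt{60k}$ in Theorem 1 and $\eta=32(1-q)^{1/4}$ in Theorem 2. The boundaries of guaranteed convergence are then

$$
h_1=2k\,\big(1+O(\sqrt k)\big)\qquad\text{and}\qquad h_1^2+2h_2=(1-q)\big(1+O((1-q)^{1/4})\big),
$$

respectively. Solving for α when $\lambda=0$ gives (1). Part (c) shows that the constant $1/2$ in Theorem 3 is optimal, and that the rank hypothesis cannot be dropped from Theorem 2.

### 5.2 Networks with one hidden layer

Let $\mathcal S$ be a finite subset of a Euclidean unit ball, and consider

$$
V_w(s)=N^{-1/2}\sum_{i=1}^Na_i\,\phi(w_i\cdot s)
$$

with fixed signs $a_i$ and $|\phi''|\le1$. By the Cauchy–Schwarz inequality, Assumption 2 holds with $L=N^{-1/2}$. Take $\alpha=1$ and suppose that the initial Jacobian is surjective. By Remark 1, the unprojected dynamics converges exponentially to $V^*$ as soon as

$$
N\ge\frac{1600\,\Delta^2}{\sigma^2(1-q^2)}.
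$$

At fixed Δ and σ, this width is linear in the horizon $(1-\gamma)^{-1}$. The condition of [AL] requires its fourth power.

## 6 Conclusions and future work

The two regimes lose stability for different reasons. In the over-parametrized case the solution is always locally attractive, but its basin can have radius of order $\sqrt{1-\gamma}$. In the under-parametrized case a residual of order $1-\gamma$ can destabilize the fixed point itself. Without constant rank, no choice of scale guarantees convergence.

Like the theorems they improve, our results concern the averaged dynamics. The lower bounds are worst-case statements over smooth models, so a particular architecture may do better. We leave open the exact constants at a fixed discount factor and the corresponding thresholds for sampled updates.

## Appendix A: Supplementary proofs of the convergence results

### A.1 The lemmas

**Proof of Lemma 1.** Direct computation gives $c(1+q\gamma\lambda)=1$, $c(q+\gamma\lambda)=\gamma$ and $c(1-q)=1-\gamma_\lambda$. The first two identities say that $\mathcal A=c(I-qB)$.

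Stationarity and Jensen's inequality give $\|P\|\le1$. With $g=(I-\gamma\lambda P)^{-1}f$,

$$
\|f\|^2-\|Bf\|^2=\|g-\gamma\lambda Pg\|^2-\|Pg-\gamma\lambda g\|^2=(1-\gamma^2\lambda^2)\big(\|g\|^2-\|Pg\|^2\big)\ge0.
$$

Hence $\|f-Af\|\le q\|f\|$. The first inequality of (3) follows by Cauchy–Schwarz, and the second by expanding the square. ∎

**Proof of Lemma 2.** Put $R(x)=f(x)-f(0)-J_0x$ and $\Phi(x)=x+J_0^\dagger R(x)$. Then $\|R(x)\|\le|x|^2/2$, $\|DR(x)\|\le|x|$, and

$$
\Pi f(x)=\Pi f(0)+J_0\Phi(x).\tag{13}
$$

For $|y|<3/8$, the map $x\mapsto y-J_0^\dagger R(x)$ is a contraction of the closed ball of radius $1/2$ into its interior. Thus Φ has a $C^1$ inverse on $\{|y|<3/8\}$. This set contains $\Phi(z)$ whenever $|z|\le1/4$.

(i) Let $G=f\circ\Phi^{-1}$. By (13), $\Pi DG=J_0$, so $\ker DG\subseteq\ker J_0$. By (R), the two kernels are equal. The domain of $G$ is convex, so $G$ and $DG$ take equal values at any two points whose difference lies in $\ker J_0$. By (13), $\Phi(z)$ and $\Phi(z')$ are such points. Finally, $J_z$ and $DG(\Phi(z))$ have the same range.

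(ii) The point $z_0=\Phi^{-1}(-J_0^\dagger f(0))$ satisfies $\Pi f(z_0)=0$ and $|z_0|\le h_1+|z_0|^2/2$. Since $|z_0|\le1/2$, we get first $|z_0|\le2h_1$ and then $|z_0|\le h_1/(1-h_1)$. In particular $z_0\in Z$. At a point $z\in Z$ with $|z|=D$,

$$
\|f(z)\|=\|(I-\Pi)(f(0)+R(z))\|\le h_2+D^2/2 .
$$

By (i), $f$ is constant on $Z$. ∎

**Proof of Lemma 3.** Let $z\in Z$ be a nearest point to $x$, and put $u=x-z$. Then $|z|+d\le\rho<1/4$ and $d\le1/10$. The Lagrange condition gives $u=(\Pi J_z)^*g$ with $\|g\|\le d/(1-|z|)\le1/8$. In particular $u\perp\ker J_z$, and

$$
\|f(x)\|\ge\|\Pi J_zu\|-d^2/2\ge(1-|z|-d)d\ge(1-\rho)d .
$$

For any $z'\in Z$, Taylor's formula gives $\|\Pi J_z(z'-z)\|\le|z'-z|^2/2$. Hence $|\langle u,z'-z\rangle|\le|z'-z|^2/16$. Now let $z'$ be nearest to another point $x'$ of the trajectory. The same estimate holds for $x'-z'$, and adding the two gives

$$
\tfrac78|z'-z|^2\le\langle z'-z,x'-x\rangle .\tag{14}
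$$

So the nearest point is unique and depends on $x$ in a Lipschitz way.

Since $f$ is constant on $Z$, we have $J_z\dot z=0$ almost everywhere. Passing to derivatives in (14),

$$
\tfrac78|\dot z|^2\le\langle\dot z,\dot x\rangle=-\langle(J_x-J_z)\dot z,\Pi_xAf\rangle\le d\,|\dot z|\,\pi .
$$

Finally, $u\perp\dot z$ gives $(d^2)'=-2\langle J_xu,Af\rangle$. Taylor's formula at $x$ gives

$$
\|J_xu-f(x)\|\le\|f(z)\|+d^2/2\le(b+d^2)/2.
$$

This proves (5). ∎

### A.2 Proof of Theorem 3

Here we use the original units. Write $x=w-w(0)$, $J_x=DV_w$, $f=V_w-V^*/\alpha$ and $R=V_w-J_0x$, so that $\|R\|\le L|x|^2/2$. The positive constants $C$ and $c_1$ do not depend on α or $t$.

Let $\xi(t)\perp\ker J_0$ be the parameter displacement for the linearized model, and put $g_t=\mathcal A(J_0\xi-V^*/\alpha)$. Then

$$
|\xi|\le C/\alpha,\qquad \|g_t\|\le(\beta+Ce^{-c_1t})/\alpha .
$$

Only this upper bound involves β, so the case $\beta=0$ is covered as stated.

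Let $Q$ be the projection on $\ker J_0$, and decompose $x=\xi+u+y$ with $y=Qx$. Then $\mathcal Af=g_t+\mathcal A(J_0u+R)$, and

$$
\dot u=-J_0^*\mathcal A(J_0u+R)-(I-Q)(J_x-J_0)^*\mathcal Af,\qquad
\dot y=-Q(J_x-J_0)^*\mathcal Af .
$$

Suppose that $|x|\le\varrho$ on an initial time interval, where $\alpha^{-1}\le\varrho=o(1)$. Since $u\perp\ker J_0$, (3) gives

$$
|u|'\le-c_1|u|+C\varrho|u|+C\varrho^2 .
$$

For large α it follows that $|u|\le C\varrho^2$ on that interval.

Fix $\theta'\in(\theta,1/2)$ and take $\varrho=\alpha^{\theta'-1}$, so that $\varrho^2\alpha\log\alpha\to0$. As long as $|x|\le\varrho$,

$$
|\dot y|\le L\Big(|y|+\frac C\alpha\Big)\Big(\frac{\beta+Ce^{-c_1t}}\alpha+C\varrho^2\Big).
$$

For $t\le\theta\alpha\log\alpha/(L\beta)$, Grönwall's inequality gives $|x|\le C\alpha^{\theta-1}=o(\varrho)$. Hence $|x|$ does not reach ϱ in this time range. Applying the bound on $u$ once more, now with $\varrho=C\alpha^{\theta-1}$, we obtain

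$$
\|\alpha V_{w(t)}-\bar V_t\|=\alpha\|J_0u+R\|\le C\alpha^{2\theta-1}.\qquad∎
$$

## Appendix B: Supplementary proofs of the lower bounds

All three examples use $\mathcal S=\mathbb Z/n\mathbb Z$ with $n\ge4$ even, and

$$
P(s,s')=(1-\nu)\mathbf 1_{\{s'=s+1\}}+\nu/n,\qquad 0<\nu<1 .
$$

The measure μ is uniform. Any function $V^*$ is the value function of the reward $r(s,s')=V^*(s)-\gamma V^*(s')$.

For $2j\not\equiv0\pmod n$, identify $z\in\mathbb C$ isometrically with the function $s\mapsto\sqrt2\operatorname{Re}(ze^{2\pi ijs/n})$. This plane, the constant function $\mathbf 1$ and the function $\chi(s)=(-1)^s$ are mutually orthogonal. By Lemma 1, $A$ acts on them as multiplication by

$$
\zeta=M\big((1-\nu)e^{2\pi ij/n}\big),\qquad a_0=M(1),\qquad a_\chi=M(\nu-1),
$$

respectively, where

$$
M(\omega)=1-q\,\frac{\omega-\gamma\lambda}{1-\gamma\lambda\omega}.
$$

The real Möbius map $M$ sends the unit disc onto the disc of center 1 and radius $q$. So ζ is non-real, and its possible values are dense in that disc. For $j=1$, $n\to\infty$ and $\nu\to0$, we have $\zeta\to1-q$ and $a_\chi\to1+q$.

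In parts (a) and (b) we specify a map $F$ and a point $w(0)$. For any α we then set $V_w=F(w)-F(w(0))$ and $V^*=-\alpha F(w(0))$. Up to the time factor $c$, (2) becomes $\dot w=-DF^*AF$.

### B.1 Proof of Theorem 4(a)

Let $F$ be the identity on the orthogonal complement of the plane, and on the plane let

$$
F(z)=z+\tfrac i2|z|z .
$$

We start in the plane, which is invariant under the flow.

*Regularity.* Write $r=|z|$ and use the orthonormal frame $(z/r,iz/r)$. The second derivative of $|z|z$ in the direction $(\cos\varphi,\sin\varphi)$ is $(1+\cos^2\varphi,\ 2\cos\varphi\sin\varphi)$. Its squared norm is $4-3\sin^4\varphi\le4$. By polarization, and since $F$ is $C^1$ at the origin, we may take $L=1$. In the same frame,

$$
DF=\begin{pmatrix}1&-r/2\\ r&1\end{pmatrix}.
$$

This matrix is invertible, and its symmetric part shows that $\sigma\ge1-r/4$.

*An invariant circle.* Write $\zeta=|\zeta|e^{-i\vartheta}$ and $\psi(r)=\arctan r-\arctan(r/2)$. Since $DF(z)z=(1+ir)z$,

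$$
\tfrac12(r^2)'=-r^2|\zeta|\,|1+ir|\,|1+ir/2|\,\cos\big(\vartheta+\psi(r)\big).
$$

Let $k\le1/10$ and $r_1=2k(1+3k^2)$. Then

$$
q(1+3k^2)\ge1+2.4k^2>1+r_1^2/2,
$$

so $\tan\psi(r_1)=(r_1/2)/(1+r_1^2/2)>k/q$. In other words, $\psi(r_1)>\arcsin k$.

We can choose the chain so that ϑ is arbitrarily close to $\arcsin q=\pi/2-\arcsin k$. Then $\vartheta+\psi(r_0)=\pi/2$ for some $r_0\in(0,r_1)$. The circle $|z|=r_0$ is invariant and contains no fixed point. A solution started on it is therefore periodic and nonconstant, and so is its predictor. For this initial point,

$$
h_1\le\frac{\|F\|}{\sigma^2}\le\frac{r_0\sqrt{1+r_0^2/4}}{(1-r_0/4)^2}\le r_0(1+0.6r_0)\le2k(1+2k).
$$

For the second assertion, take $F(u)=(1+u+u^2/2)\mathbf 1$ on the constants, the identity on their complement, and $w(0)=0$. Then $\sigma=L=h_1=1$, while $\|F\|\ge1/2$ everywhere. ∎

### B.2 Proof of Theorem 4(b)

Put $E_c=(1-q)/(1+q)$. The hypothesis reads $H_1^2+2H_2>2E_c(1+E_c)^2$. Choose $E>E_c$ so that this inequality still holds with $E$ in place of $E_c$. Then choose the chain so that $\operatorname{Re}\zeta<a_\chi E$. For $(u,z)\in\mathbb R\times\mathbb C$, define

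$$
F(u,z)=u\mathbf 1+z+G\chi,\qquad G=E+\tfrac12(u^2-|z|^2).
$$

The Jacobian is injective everywhere, with $\sigma=L=1$.

Since $2E<H_1^2/(1+E)^2+2H_2$, there is $u_0\in[0,\sqrt{2E}]$ with $(1+E)u_0<H_1$ and $E-u_0^2/2<H_2$. At the initial point $(u_0,0)$ we would have

$$
h_1=\frac{u_0(1+E+u_0^2/2)}{1+u_0^2}<H_1,\qquad h_2=\frac{E-u_0^2/2}{\sqrt{1+u_0^2}}<H_2 .
$$

By continuity, both inequalities persist for $w(0)=(u_0,z_0)$ with $z_0\ne0$ small.

The dynamics is

$$
\dot u=-(a_0+a_\chi G)u,\qquad \dot z=(a_\chi G-\zeta)z .
$$

Because ζ is not real, a fixed point has $z=0$. Then $G>0$, and so $u=0$.

If the predictor converged, then $(u,z)$ would converge, necessarily to the origin. But $z(t)$ never vanishes, and near the origin $|z|$ increases because $a_\chi E>\operatorname{Re}\zeta$. This is a contradiction. ∎

### B.3 Proof of Theorem 4(c)

Take $n=4$. In this part $\zeta,a_0,a_\chi$ denote the eigenvalues of $\mathcal A=cA$. Choose $\kappa\in(0,1/10]$ so small that

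$$
\kappa^2|\zeta|\le a_\chi,\qquad \frac{(1+\kappa^2)^{3/2}}{2(1-3\kappa)}<\theta.\tag{15}
$$

For $w=(u,z)\in\mathbb R\times\mathbb C$, put $\xi=z+\kappa u$ and

$$
V_w=u\mathbf 1+\tfrac\kappa2\,\xi^2+\tfrac12|\xi|^2\chi,\qquad V^*=\mathbf 1+\chi,\qquad w(0)=0.
$$

Then $L=(1+\kappa^2)^{3/2}$. Each $\bar V_t$ is a multiple of $\mathbf 1$, and $\beta=a_\chi$.

In the variables $v=u-\alpha^{-1}$ and $y=z+\kappa\alpha^{-1}$, we have $\xi=y+\kappa v$, and (2) reads

$$
\dot y=g\xi,\qquad \dot v=-a_0v+\kappa\operatorname{Re}(g\xi),\qquad
g=\frac{a_\chi}\alpha-\frac{a_\chi+\kappa^2\zeta}2|\xi|^2 .
$$

At the fixed time $t_1=a_0^{-1}\log(2/\kappa)$,

$$
y=\kappa/\alpha+O(\alpha^{-2}),\qquad v=-\kappa/(2\alpha)+O(\alpha^{-2}).
$$

For large α, the solution therefore lies at time $t_1$ in the region

$$
\mathcal C=\{|v|\le|y|\le4\alpha^{-1/2}\}.
$$

*Invariance of $\mathcal C$.* In $\mathcal C$ we have $0.9|y|\le|\xi|\le1.1|y|$ and $|g|\le a_\chi(\alpha^{-1}+|\xi|^2)=O(\alpha^{-1})$. For $y\neq0$ we also have

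$$
\big|(\log|y|)'-\operatorname{Re}g\big|\le\kappa|g|.\tag{16}
$$

Where $|v|=|y|>0$, we get $(|y|-|v|)'\ge(a_0-4|g|)|y|>0$. Where $|y|=4\alpha^{-1/2}$, (16) gives

$$
(\log|y|)'\le a_\chi(1.1\,\alpha^{-1}-0.4|\xi|^2)<0 .
$$

So the solution remains in $\mathcal C$ after time $t_1$.

*Escape.* While $|y|^2\le\kappa/(2\alpha)$, we have $|\xi|^2\le\kappa/\alpha$, and (16) gives $(\log|y|)'\ge(1-3\kappa)\beta/\alpha$. Hence $|y|^2$ reaches $\kappa/(2\alpha)$ by time

$$
t_1+\frac{\alpha(\log\alpha+O(1))}{2(1-3\kappa)\beta},
$$

and never falls below this value again. By (15), this time is less than $\theta\alpha\log\alpha/(L\beta)$ for large α. From then on, the χ-component of $\alpha V_{w(t)}-\bar V_t$ is $\alpha|\xi|^2/2\ge\kappa/5$. We take $c_0=\kappa/5$.

*Non-convergence.* If the predictor converged, then $u$ and $\xi^2$ would converge. By continuity ξ would converge too, and the limit would be a fixed point with $\xi\ne0$. No such fixed point exists, since $\operatorname{Im}g\ne0$ whenever $\xi\ne0$. ∎
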